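# BEYOND MINIMAX: OPTIMALITY OF FOURIER PURIFICATION BY AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Purification turns the Jacobian of a Fourier neural operator (FNO) into a preconditioner by keeping only the magnitudes of its Fourier diagonal. Anonymous (2026) proved that, for symmetric positive definite (SPD) Fourier-diagonal systems, no real matrix with those magnitudes has a smaller worst-case one-step GMRES factor. That proof imports a minimax theorem, the equality of worst-case and ideal GMRES at the first step. We show that no minimax theorem is needed. Optimality follows from the triangle inequality, applied once over grid translations and once over Fourier modes. The proof is self-contained, gives the full statement, and also yields a comparison for each individual residual.

## 1 INTRODUCTION

Krylov solvers for discretized partial differential equations depend on good preconditioners. Anonymous (2026) obtains one from the Jacobian $J$ of a trained FNO: write $J$ in the Fourier basis, discard the off-diagonal entries, and take absolute values. The main guarantee for this *purification*, Theorem 2.4 of that paper, says that it minimizes the one-step GMRES factor

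$$
\Gamma(B)=\max_{r\in\mathbb R^n,\ \|r\|=1}\rho_1(B,r),
\qquad
\rho_1(B,r)=\min_{c\in\mathbb R}\|r-cBr\|,
\tag{1}
$$

of the preconditioned matrix $B$, among preconditioners with the same Fourier-diagonal magnitudes.

The difficulty is to bound $\Gamma(B)$ from below for an arbitrary, possibly nonnormal, competitor, because the step $c$ may adapt to $r$. The original proof removes this dependence by citing

$$
\Gamma(B)=\min_{c\in\mathbb R}\|I-cB\|_2,
\tag{2}
$$

and then bounds the norm by diagonal entries. It needs the hard direction, $\ge$, of Equation 2. This leads us to ask: *Can the optimality of purification be read directly from the definition of $\Gamma$?*

It can. Up to the sign of $B$, a bound on $\Gamma(B)$ below one is an inequality $\mu\|Br\|\le\langle r,Br\rangle$ on the unit sphere. Discarding the off-diagonal entries averages $B$ over translations. This preserves the inequality, since its left side is convex in $B$ and its right side is linear. Taking absolute values then leaves the left side unchanged and cannot decrease the right side.

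### 1.1 Contributions

- We prove the purification theorem at full strength without Equation 2 or a substitute for it. The whole proof is in Appendices A.1 and A.3.
- The same argument compares the purified preconditioner at any given residual with a competitor at the translates of that residual.
- The averaging identity also replaces the tensor calculation behind the other theorem of Anonymous (2026), which bounds a condition number by the training loss.

### 1.2 Related Work

**Worst-case and ideal GMRES.** The closest work is Anonymous (2026), which contains the theorem and the only earlier proof we know. Equation 2 goes back to Gustafson (1968b) and Asplund & Pták (1971), and in the GMRES setting to Greenbaum & Gurvits (1994) and Joubert (1994). Its analogue at later steps can fail (Faber et al., 2013). The elementary proof of Paul & Das (2010) selects an optimal $c$, proves convexity of a numerical range formed from the norming sequences of $I-cB$, and places zero in that range by a perturbation argument. None of these steps occurs here.

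**Operator angles.** The ratio $\langle r,Br\rangle/(\|r\|\|Br\|)$ underlies the operator cosine of Gustafson (1968a). The value of $\Gamma$ for an SPD matrix is a form of Kantorovich's inequality, and the vector attaining it is classical (Gustafson & Rao, 1997). We include that short calculation.

**Circulant preconditioners.** The Fourier-diagonal part of a matrix is the optimal circulant approximation of Chan (1988); see also Chan et al. (1991). Writing a diagonal part as an average of unitary conjugates is a standard way to prove norm inequalities (Bhatia, 2000). Absolute values of circulants are used as preconditioners by Pestana & Wathen (2015). Our contribution is to apply the averaging to the cosine inequality, so that $\Gamma$ never has to be converted into an operator norm.

## 2 METHOD

We work on a grid $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_k}$ with $n$ points. Vector norms and inner products are Euclidean. The unitary discrete Fourier transform is

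$$
\Phi_{\xi x}=n^{-1/2}\,\overline{\chi_\xi(x)},
\qquad
\chi_\xi(x)=\exp\Big(2\pi i\sum_j \xi_jx_j/n_j\Big).
$$

We first record the averaging identity and then apply it to prediction and to purification. The two applications are independent.

### 2.1 Averaging over Translations

For a grid point $t$, let $T_t$ be the permutation matrix given by $(T_tr)(x)=r(x+t)$.

**Lemma 2.1.** *If $B$ is an $n\times n$ matrix and $b_\xi=(\Phi B\Phi^*)_{\xi\xi}$, then*

$$
\frac1n\sum_t T_t^\top BT_t=\Phi^*\operatorname{diag}(b_\xi)\Phi.
\tag{3}
$$

*Proof.* See Appendix A.1.

### 2.2 From Translation Invariance to Conditioning

By a *linear FNO* we mean an FNO acting on the source alone, with no biases, activations, or padding. It is built by adding and composing pointwise linear channel maps and maps that apply a channel matrix at each Fourier mode. It therefore has the form $s\mapsto Js$, where $J$ is its Jacobian.

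**Proposition 2.2** (Anonymous, 2026, Theorem 2.2). *Let $s\mapsto Js$ be a linear FNO. Let $A=\Phi^*\operatorname{diag}(a_\xi)\Phi$ with $a_\xi\ne0$, and put $\kappa=\kappa_2(A)=\max|a_\xi|/\min|a_\xi|$. Given $N$ pairs $Au^{(m)}=s^{(m)}$, suppose that $S_N(\xi)=\frac1N\sum_m|(\Phi s^{(m)})_\xi|^2>0$ for all $\xi$ and that*

$$
\frac1N\sum_m\|Js^{(m)}-u^{(m)}\|^2\le\varepsilon<
\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\min_\xi\frac{S_N(\xi)}{|a_\xi|^2}.
$$

*Then $\rho=\max_\xi|a_\xi|\sqrt{\varepsilon/S_N(\xi)}$ satisfies $\kappa_2(JA)\le(1+\rho)/(1-\rho)<\kappa$.*

*Proof.* See Appendix A.2.

### 2.3 Optimality of Purification via Averaging

The main theorem makes no assumption on the network that produced $J$.

**Theorem 2.3** (Anonymous, 2026, Theorem 2.4). *Suppose that $A=\Phi^*\operatorname{diag}(a_\xi)\Phi$ is real with all $a_\xi>0$, and that $J\in\mathbb R^{n\times n}$ has nonzero Fourier-diagonal entries $d_\xi=(\Phi J\Phi^*)_{\xi\xi}$. Put*

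$$
M=\Phi^*\operatorname{diag}(|d_\xi|)\Phi,\qquad g_\xi=a_\xi|d_\xi|,
$$

*and let $g_{\min}$ and $g_{\max}$ be the extreme values of $g_\xi$. Call $P$ admissible if it is real and $|(\Phi P\Phi^*)_{\xi\xi}|=|d_\xi|$ for all $\xi$. Then $M$ is admissible, and every admissible $P$, including $P=J$, satisfies*

$$
\Gamma(MA)=\frac{g_{\max}-g_{\min}}{g_{\max}+g_{\min}}\le\Gamma(PA).
\tag{4}
$$

*Proof.* See Appendix A.3.

To handle a residual $r$, the proof uses the competitor's residual bound only at the translates of $r$. This gives a finer statement.

**Corollary 2.4.** *If $P$ is admissible and $\Gamma(PA)<1$, then every real unit vector $r$ satisfies*

$$
\rho_1(MA,r)\le\max_t\rho_1(PA,T_tr).
\tag{5}
$$

*Proof.* See Appendix A.4.

## 3 EXAMPLE

One exact calculation shows the scope of these results. On $\mathbb Z_4$, take $A=I$ and $J=I+ww^\top$ with $w=(1,1,0,0)^\top$. The distinct eigenvalues of $J$ are $1$ and $3$, while $(d_\xi)=(2,\tfrac32,1,\tfrac32)$. Equation 10 below gives $\Gamma(M)=\tfrac13<\tfrac12=\Gamma(J)$.

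**The translates are needed.** The vector $r=(0,0,1,0)^\top$ satisfies $Jr=r$, but it has a nonzero component in each of the three eigenspaces of $M$. Thus $\rho_1(J,r)=0<\rho_1(M,r)$, and the maximum in Equation 5 cannot be dropped.

**Optimality fails at two steps.** GMRES for $J$ terminates within two steps from every residual. GMRES for $M$ needs three steps from this $r$, because no nonzero polynomial of degree at most two vanishes at $1$, $\tfrac32$, and $2$.

## 4 CONCLUSION AND DISCUSSION

Purification is optimal for one GMRES step because each of its two operations preserves a cosine bound. The comparison uses orthogonal projection onto a line, the constant sign of a nonvanishing quadratic form, Fourier orthogonality, and the triangle inequality. It involves no common step length, operator norm, or singular vector of the competitor. As Section 3 shows, a corresponding result for several steps would need further hypotheses.

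## REFERENCES

Anonymous. Beyond prediction: Extracting preconditioning structure from Fourier neural operators. Under review for ICLR 2027, 2026.

E. Asplund and V. Pták. A minimax inequality for operators and a related numerical range. *Acta Mathematica*, 126:53–62, 1971.

R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly*, 107:602–608, 2000.

R. H. Chan, X.-Q. Jin, and M.-C. Yeung. The circulant operator in the Banach algebra of matrices. *Linear Algebra and its Applications*, 149:41–53, 1991.

T. F. Chan. An optimal circulant preconditioner for Toeplitz systems. *SIAM Journal on Scientific and Statistical Computing*, 9:766–771, 1988.

V. Faber, J. Liesen, and P. Tichý. Properties of worst-case GMRES. *SIAM Journal on Matrix Analysis and Applications*, 34:1500–1519, 2013.

A. Greenbaum and L. Gurvits. Max-min properties of matrix factor norms. *SIAM Journal on Scientific Computing*, 15:348–358, 1994.

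K. Gustafson. The angle of an operator and positive operator products. *Bulletin of the American Mathematical Society*, 74:488–492, 1968a.

K. Gustafson. A min-max theorem. *Notices of the American Mathematical Society*, 15:799, 1968b.

K. Gustafson and D. Rao. *Numerical Range: The Field of Values of Linear Operators and Matrices*. Springer, 1997.

W. Joubert. A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. *SIAM Journal on Scientific Computing*, 15:427–439, 1994.

K. Paul and G. Das. Cosine of angle and center of mass of an operator. arXiv:1007.5224, 2010.

J. Pestana and A. J. Wathen. A preconditioned MINRES method for nonsymmetric Toeplitz matrices. *SIAM Journal on Matrix Analysis and Applications*, 36:273–288, 2015.

## A PROOFS

### A.1 Proof of Lemma 2.1

*Proof.* We have $\Phi T_t\Phi^*=\operatorname{diag}(\chi_\xi(t))$. Passing from $B$ to $T_t^\top BT_t$ therefore multiplies the $(\xi,\eta)$ entry of $\Phi B\Phi^*$ by $\overline{\chi_\xi(t)}\chi_\eta(t)$. The mean of this factor over $t$ is $(\Phi\Phi^*)_{\xi\eta}=\delta_{\xi\eta}$. □

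### A.2 Proof of Proposition 2.2

*Proof.* Pointwise channel maps commute with translations. So do modewise channel maps, since a translation acts on each mode by a scalar. Hence $T_t^\top JT_t=J$, and Lemma 2.1 gives $J=\Phi^*\operatorname{diag}(\psi_\xi)\Phi$ for some $\psi_\xi$.

The remaining estimate is that of Anonymous (2026). The $\xi$-th Fourier coefficient of $Js^{(m)}-u^{(m)}$ is $(\psi_\xi-a_\xi^{-1})(\Phi s^{(m)})_\xi$. Averaging its squared modulus gives $|\psi_\xi-a_\xi^{-1}|^2S_N(\xi)\le\varepsilon$, so $|a_\xi\psi_\xi-1|\le\rho$. The singular values $|a_\xi\psi_\xi|$ of $JA$ thus lie in $[1-\rho,1+\rho]$. The hypothesis on $\varepsilon$ says that $\rho<(\kappa-1)/(\kappa+1)$, which gives $\rho<1$ and $(1+\rho)/(1-\rho)<\kappa$. □

### A.3 Proof of Theorem 2.3

For a real matrix $X$ and a real unit vector $r$, projection onto the line through $Xr$ gives

$$
\rho_1(X,r)^2=1-\frac{\langle r,Xr\rangle^2}{\|Xr\|^2}\quad\text{if }Xr\ne0,
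\qquad \rho_1(X,r)=1\quad\text{if }Xr=0.
\tag{6}
$$

*Proof.* Since $J$ is real, $d_{-\xi}=\overline{d_\xi}$. Thus $M$ is real and admissible, and $G=MA=\Phi^*\operatorname{diag}(g_\xi)\Phi$ is real SPD.

**Optimality.** Let $P$ be admissible, $B=PA$, and $C=\frac1n\sum_tT_t^\top BT_t$. By Lemma 2.1, $C=\Phi^*\operatorname{diag}(b_\xi)\Phi$, where $b_\xi=a_\xi(\Phi P\Phi^*)_{\xi\xi}$ has modulus $g_\xi$. Expanding in Fourier modes gives

$$
\|Cr\|=\|Gr\|,\qquad |\langle r,Cr\rangle|\le\langle r,Gr\rangle
\qquad(r\in\mathbb R^n).
\tag{7}
$$

Since $\Gamma(G)\le1$, we may assume $\Gamma(B)<1$. Put $\mu=\sqrt{1-\Gamma(B)^2}$. By Equation 6,

$$
0<\mu\|Br\|\le|\langle r,Br\rangle|\qquad(\|r\|=1).
\tag{8}
$$

The quadratic form $\langle r,Br\rangle$ vanishes only at zero, so it has constant sign by the intermediate value theorem. For every unit $r$, with $r_t=T_tr$, we obtain

$$
\mu\|Gr\|=\mu\|Cr\|
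\le\frac1n\sum_t\mu\|Br_t\|
\le\frac1n\sum_t|\langle r_t,Br_t\rangle|
=|\langle r,Cr\rangle|
\le\langle r,Gr\rangle.
\tag{9}
$$

The outer steps are Equation 7. The three middle steps are the triangle inequality, Equation 8, and the constant sign. Equation 6 now gives $\rho_1(G,r)^2\le1-\mu^2=\Gamma(B)^2$, so $\Gamma(G)\le\Gamma(B)$.

**The value.** It remains to check the classical formula for a real SPD matrix $G$ with extreme eigenvalues $p\le q$:

$$
\Gamma(G)=\frac{q-p}{q+p}.
\tag{10}
$$

For $c=2/(p+q)$, every eigenvalue of the symmetric matrix $I-cG$ has modulus at most $(q-p)/(q+p)$. This proves the upper bound and settles the case $p=q$. If $p<q$, take real orthonormal eigenvectors $u,v$ for $p,q$, and set $r=(\sqrt q\,u+\sqrt p\,v)/\sqrt{p+q}$. Then $\|r\|=1$, $\langle r,Gr\rangle=2pq/(p+q)$, and $\|Gr\|^2=pq$. Equation 6 gives $\rho_1(G,r)=(q-p)/(q+p)$. □

### A.4 Proof of Corollary 2.4

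*Proof.* Keep the notation of Appendix A.3. Since $\Gamma(B)<1$, the quadratic form of $B$ has constant sign. Fix $r$ and redefine $\mu=(1-\max_t\rho_1(B,r_t)^2)^{1/2}$. Equation 8 still holds at every $r_t$, so Equation 9 holds at $r$. Equation 6 then gives $\rho_1(G,r)^2\le1-\mu^2$, which is Equation 5. □
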